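# Parallel-machine scheduling polyhedra beyond equal processing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of completion time vectors on $m$ identical parallel machines has a known linear description when all processing times are equal. We extend it to unit jobs accompanied by at most $m$ precedence chains of jobs of arbitrary integer lengths. The description uses only completion time variables and can be separated in polynomial time. It yields exact linear programs for total weighted completion time when the processing times, or the weights, take two values of which one divides the other. We then consider $n$ independent jobs with integer processing times at most a constant $D$, on any number of identical machines, and show that the smallest exact formulation has worst-case size $n^{\Theta(D)}$. The same construction shows that minimizing total weighted completion time is W[1]-hard when parameterized by the largest processing time alone, or by the largest weight alone.

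*Keywords:* Scheduling, Linear programming, Extended formulations, Parameterized complexity

## 1. Introduction

Suppose that a set $\mathcal N$ of $n$ jobs is to be processed without preemption on $m$ identical machines, starting at time 0. Job $j$ has processing time $p_j>0$ and weight $w_j>0$, and $C_j$ denotes its completion time. Minimizing $\sum w_jC_j$ is the NP-hard problem $P||\sum w_jC_j$ [4]. It amounts to linear optimization over the *scheduling polyhedron*, the convex hull of all feasible completion time vectors. Cho, Shmoys and Henderson [5, Theorem 3.3] describe this polyhedron completely when all $p_j$ are equal. By exchanging weights with processing times, they deduce that the Shortest Processing Time (SPT) rule solves $P||\sum C_j$.

We extend their theorem to unequal processing times in two ways. First, we give a complete description, in the variables $C_j$ alone, for unit jobs together with at most $m$ chains of jobs of arbitrary integer lengths (Theorem 3.3). From it we obtain the polyhedron of $P|p_j\in\{p,kp\}|\sum w_jC_j$ for every positive integer $k$, using at most $n$ additional variables. The resulting linear program (LP) is solvable in polynomial time even when $m$ and $k$ are part of the input.

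Second, for independent jobs with processing times in $\{1,\dots,D\}$, we give an exact formulation of size $n^{O(D)}$. We prove, with no complexity assumption, that the exponent must grow linearly in $D$ when $m$ is unrestricted (Theorems 4.2 and 4.5).

The complete descriptions that we know of require either a single machine or equal processing times. For one machine, Queyranne [18] treats independent jobs, and Queyranne and Wang [20] treat series-parallel precedence constraints, which covers the case $m=1$ of our first result. For equal processing times, Queyranne and Schulz [19] obtained a supermodular description before [5]. They also allow time-varying speeds and compatible release dates, which we do not consider. For general processing times, von Aspern, Schulz and Vairo [1] recently gave a supermodular relaxation that is within a factor $(1+\sqrt2)/2$ of the optimum. It is inexact already for jobs of lengths $1,1,3$ on two machines, an instance that our description covers.

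Our lower bound also has an algorithmic consequence. Let $p_{\max}$ and $w_{\max}$ be the largest processing time and weight in an instance with integer data. Knop and Koutecký [16] show that $P||\sum w_jC_j$ is fixed-parameter tractable in $p_{\max}$ and $w_{\max}$ together. For fixed $m$, Bringmann, Hermelin, Koana and Shabtay [3] solve it in time $O(\min\{p_{\max},w_{\max}\}^{2m-2}n)$, and the case of unbounded $m$ is raised in [12]. We show that for unbounded $m$, the problem is W[1]-hard in either parameter alone (Theorem 4.6).

Section 2 introduces unit pieces and collects some standard facts. Section 3 proves the complete description. Section 4 treats uniform machines and then bounded processing times.

## 2. Insights from unit pieces

Unless stated otherwise, processing times are positive integers. A common factor $p$ can be absorbed into the unit of time. Schedules may contain idle time and may start jobs at nonintegral times.

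Draw a unit grid on the Gantt chart. We call $(t-1,t]$ *slot* $t$, and we call one slot on one machine a *cell*. Cut job $j$ into $p_j$ unit pieces, so that piece $h$ completes at time
$$C_{jh}=C_j-p_j+h .$$
The pieces form a schedule of unit jobs. Every inequality for unit jobs therefore applies to them, and it remains linear in $C$. Splitting jobs is a classical source of lower bounds [2]. Our task is to show that, in the setting of Section 3, nothing is lost by it.

The reason is geometric. A job that is not aligned with the grid covers a run of cells completely, along with two end cells whose covered fractions sum to one. Aligning the job means choosing one of these two end cells. However long the job is, it competes for just one cell, as a unit job does. Rounding thus becomes a bipartite matching problem. A related idea, placing the awkward jobs by an LP and counting the room left for unit jobs, appears for other scheduling problems in Dürr and Hurand [7].

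We use three standard facts.

First, time intervals can be assigned to $m$ machines without overlap if and only if no time lies in more than $m$ of them.

Second, a job without successors can be postponed arbitrarily far, so the scheduling polyhedron is closed under increasing its coordinate. For independent jobs, the polyhedron is therefore $\mathbb R^n_+$ plus the convex hull of the finitely many schedules without idle time. It contains $C$ if and only if $w^\top C\ge \mathrm{OPT}(w)$ for all $w\ge0$, where $\mathrm{OPT}(w)$ is the optimal cost for weights $w$.

Third, exchanging $p_j$ with $w_j$ and reversing the order on each machine preserves the cost of a schedule without idle time [5,9]. Following [5], we call this the *flip*.

The next lemma is the usual certificate for the greedy algorithm of Edmonds [8].

**Lemma 2.1.** *Let $C,c\in\mathbb R^r$ satisfy $\sum_{j\in\mathcal S}C_j\ge c_1+\dots+c_{|\mathcal S|}$ for all $\mathcal S\subseteq\{1,\dots,r\}$. If $w\ge0$ has sorted entries $w_{(1)}\ge\dots\ge w_{(r)}$, then $w^\top C\ge\sum_h w_{(h)}c_h$. Consequently, $C$ is coordinatewise at least some convex combination of permutations of $c$.*

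**Proof.** Multiply the inequality for the $h$ heaviest indices by $w_{(h)}-w_{(h+1)}$, where $w_{(r+1)}=0$, and sum over $h$. This proves the first claim. Hence no $w\ge0$ separates $C$ from the convex hull of the permutations of $c$ plus $\mathbb R^r_+$, which proves the second. □

## 3. A complete description

Let $\mathcal K_1,\dots,\mathcal K_m$ be disjoint, possibly empty, chains of jobs. We write $j\to j'$ when $j'$ immediately follows $j$ in a chain; then $j'$ cannot start before $j$ completes. The remaining jobs form a set $\mathcal U$. They have unit length and no precedence constraints. Any job may use any machine. We write $p(\mathcal N)=\sum_jp_j$.

Let $f(\sigma)=\sum_{h=1}^{\sigma}\lceil h/m\rceil$, and consider the system
$$\sum_{j\in\mathcal N}\sum_{h=1}^{a_j}(C_j-p_j+h)\ \ge\ f\Big(\sum_{j\in\mathcal N}a_j\Big)\qquad\text{for all }a\in\mathbb Z^{\mathcal N}\text{ with }0\le a_j\le p_j,\tag{1}$$
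$$C_{j'}-C_j\ \ge\ p_{j'}\qquad\text{for all }j\to j'.\tag{2}$$
For unit jobs without chains, this is exactly the system of [5]. In general, (1) applies that system to the first $a_j$ pieces of each job $j$. It is valid because, in any set of pieces, the $h$th to complete cannot do so before time $\lceil h/m\rceil$.

Values $0<a_j<p_j$ matter. For $m=2$ and $p=(1,1,3)$, the choice $a=(1,1,1)$ gives the tight bound $C_1+C_2+C_3\ge6$, whereas the relaxation of [1] gives $16/3$.

We first restate (1) in terms of time thresholds. Write $x^+=\max\{x,0\}$.

**Lemma 3.1.** *A vector $C$ satisfies (1) if and only if*
$$\sum_{j\in\mathcal N}\sum_{h=1}^{p_j}(\theta-C_{jh})^+\le m\binom\theta2\qquad\text{for all integers }\theta\ge1.\tag{3}$$
*The inequalities (1) can be separated in time polynomial in the binary input length.*

**Proof.** For integers $\sigma\ge0$ and $\theta\ge1$,
$$\sigma\theta-f(\sigma)=\sum_{h=1}^\sigma\big(\theta-\lceil h/m\rceil\big)\le\sum_{h\ge1}\big(\theta-\lceil h/m\rceil\big)^+=m\binom\theta2,$$
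with equality at $\theta=\lfloor\sigma/m\rfloor+1$. So (1) holds if and only if $\sum_j\sum_{h\le a_j}(\theta-C_{jh})\le m\binom\theta2$ for all $a$ and $\theta$. For fixed $\theta$, the left side is largest when we select exactly the pieces with $C_{jh}<\theta$, that is, when
$$a_j=\min\{p_j,\ (\theta-\lfloor C_j\rfloor+p_j-1)^+\}.$$
This gives (3).

By this formula, the contribution of job $j$ to (3) is a polynomial in $\theta$ of degree at most two on each of three integer ranges. The violation of (3) is thus such a polynomial on each of at most $2n+1$ ranges, and it is strictly concave on the unbounded one. We maximize it on each range. If some $\theta$ violates (3), the corresponding $a$ violates (1). □

Now suppose that $C$ satisfies (2) and $C_j\ge p_j$ for all $j$. Draw each job $j\in\mathcal K_i$ on machine $i$ so that it completes at $C_j$. These jobs do not overlap. For a cell $\gamma$, let $t_\gamma$ be its end time and let $r_\gamma\in[0,1]$ be the fraction of it left uncovered.

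**Lemma 3.2.** *List the cells in nondecreasing order of end time. Suppose that*
$$\sum_{j\in\mathcal U}(\theta-C_j)^+\le\sum_\gamma r_\gamma(\theta-t_\gamma)^+\tag{4}$$
*whenever $\theta$ is the end time of one of the first $p(\mathcal N)$ cells. Then $C$ is a convex combination of completion time vectors of feasible schedules in which every job occupies whole cells and each chain $\mathcal K_i$ runs on machine $i$.*

**Proof.** We begin by placing $\mathcal U$ fractionally. The chains cover $p(\mathcal N)-|\mathcal U|$ cells' worth of capacity, so the first $p(\mathcal N)$ cells have uncovered capacity at least $|\mathcal U|$. Going through the list, cut $|\mathcal U|$ consecutive portions of size one from the uncovered capacity. Let $c_h$ be the capacity-weighted mean of $t_\gamma$ over portion $h$.

For a nonempty $\mathcal S\subseteq\mathcal U$, let $\theta$ be the end time of the last cell contributing to portion $|\mathcal S|$. The first $|\mathcal S|$ portions contain all uncovered capacity with $t_\gamma<\theta$ and none with $t_\gamma>\theta$. Hence (4) gives
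$$\sum_{j\in\mathcal S}(\theta-C_j)\le\sum_{h=1}^{|\mathcal S|}(\theta-c_h),$$
which is the hypothesis of Lemma 2.1. Each permutation of $c$ assigns the jobs of $\mathcal U$ to distinct portions. Averaging these assignments as in that lemma, we obtain finitely supported $x_{j\gamma}\ge0$, for $j\in\mathcal U$, with
$$\sum_\gamma x_{j\gamma}=1,\qquad\sum_{j\in\mathcal U}x_{j\gamma}\le r_\gamma,\qquad\sum_\gamma t_\gamma x_{j\gamma}\le C_j.$$

Next consider $j\in\mathcal K_i$. It starts after $b_j+\phi_j$ cells of machine $i$, where $b_j$ is an integer and $0\le\phi_j<1$. It covers a fraction $1-\phi_j$ of cell $b_j+1$ and a fraction $\phi_j$ of cell $b_j+p_j+1$. Set $x_{j\gamma}$ equal to these two fractions on these two cells, and to zero elsewhere. The $p_j-1$ cells between them are the *interior* cells of $j$. They are fully covered by $j$, so $x$ vanishes on them for every job.

Under $x$, every job has total value one and every cell has total value at most one. The bipartite matching polytope is integral, so $x$ is a convex combination of matchings that cover all jobs and use only pairs in the support of $x$.

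Given such a matching, let each job occupy its matched cell and its interior cells, if any. Then job $j$ occupies $p_j$ consecutive cells of one machine, and no cell is used twice. A chain job $j$ now starts after $b_j$ or $b_j+1$ cells. If $j\to j'$, then $b_{j'}\ge b_j+1$, so $j'$ does not start before $j$. Since the two jobs share a machine and do not overlap, $j'$ follows $j$. Each matching therefore gives a feasible schedule.

In the convex combination of these schedules, each chain job has mean completion time exactly $C_j$, and each $j\in\mathcal U$ has mean completion time at most $C_j$. Mixing in schedules that postpone jobs of $\mathcal U$ to distant cells makes up the difference. □

**Theorem 3.3.** *For unit jobs together with at most $m$ chains of jobs of integer lengths, the inequalities (1)–(2) completely describe the scheduling polyhedron on $m$ identical machines. Its vertices are integral.*

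**Proof.** We have seen that the inequalities are valid. Conversely, let $C$ satisfy them. Taking $a$ to be a unit vector gives $C_j\ge p_j$, so we can draw the chains as above.

Fix an integer $\theta\ge1$. The function $t\mapsto(\theta-t)^+$ is linear between consecutive integers. For a piece of a chain job, $(\theta-C_{jh})^+$ therefore equals the sum over all cells $\gamma$ of $(\theta-t_\gamma)^+$ times the fraction of $\gamma$ that the piece covers. So the chain jobs contribute $\sum_\gamma(1-r_\gamma)(\theta-t_\gamma)^+$ to the left side of (3). The right side of (3) is $\sum_\gamma(\theta-t_\gamma)^+$. Thus (3) gives (4), and Lemma 3.2 expresses $C$ as a convex combination of integral feasible vectors. □

Chains consisting of a single job impose no constraint, so we have the following.

**Corollary 3.4.** *If processing times are integers and at most $m$ of them exceed one, then (1) completely describes the scheduling polyhedron of $P||\sum w_jC_j$.*

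For no $m\ge2$ can the bound $m$ be raised, in either statement. Take $m+1$ jobs of length two, for which every schedule has $\sum C_j\ge2m+4$. Let $C$ have equal entries summing to $2m+\frac72$. The smallest left side of (1) with $\sum a_j=\sigma$ is linear in $\sigma$ on $[0,m+1]$ and on $[m+1,2m+2]$. Its values at the three endpoints are $0$, $m+\frac52$ and $3m+6$, while those of $f$ are $0$, $m+2$ and $3m+6$. Since $f$ is convex, $C$ satisfies (1).

Nevertheless, we can handle any number of long jobs of one common length, because such jobs always fall into $m$ chains. Let $\mathcal N=\mathcal U\cup\mathcal L$ consist of independent jobs, where those in $\mathcal L$ have integer length $k$. Replace $\mathcal L$ by placeholder jobs $1,\dots,|\mathcal L|$ of length $k$, with completion times $c_h$ and precedences $h\to h+m$. Let $\mathcal Q$ be the polyhedron (1)–(2) of this new instance.

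**Theorem 3.5.** *A vector $C$ lies in the scheduling polyhedron of $P|p_j\in\{1,k\}|\sum w_jC_j$ if and only if there is a vector $c$ such that*
$$(C_{\mathcal U},c)\in\mathcal Q\qquad\text{and}\qquad\sum_{j\in\mathcal S}C_j\ge c_1+\dots+c_{|\mathcal S|}\quad\text{for all }\mathcal S\subseteq\mathcal L.\tag{5}$$
*Moreover, if $w\ge0$ and $w_{(1)}\ge w_{(2)}\ge\cdots$ are the weights in $\mathcal L$, then*
$$\mathrm{OPT}(w)=\min\Big\{\sum_{j\in\mathcal U}w_jC_j+\sum_hw_{(h)}c_h:\ (C_{\mathcal U},c)\in\mathcal Q\Big\}.\tag{6}$$

**Proof.** Given a schedule, let $c_1\le c_2\le\cdots$ be the completion times of $\mathcal L$. Two of the jobs with ranks $h,\dots,h+m$ share a machine, so $c_{h+m}\ge c_h+k$. Hence (5) holds for every schedule, and by convexity it holds on the whole scheduling polyhedron.

By Lemma 2.1, every $C$ satisfying (5) has $w^\top C$ at least the minimum in (6). In particular, $\mathrm{OPT}(w)$ is at least this minimum. By Theorem 3.3, the minimum is attained by a schedule. Substituting the $h$th heaviest job of $\mathcal L$ for placeholder $h$ proves (6). It follows that every $C$ satisfying (5) has $w^\top C\ge\mathrm{OPT}(w)$ for all $w\ge0$, so it lies in the scheduling polyhedron. □

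**Corollary 3.6.** *With $m$ part of the input, $P||\sum w_jC_j$ is solvable in polynomial time by an LP in $n$ variables if either*

*(a) all processing times are integer multiples of some $p$, and at most $m$ of them exceed $p$; or*

*(b) all processing times lie in $\{p,kp\}$ for some positive integer $k$.*

*The same is true for arbitrary positive rational processing times if the weights satisfy (a) or (b).*

**Proof.** By Lemma 3.1 and the equivalence of separation and optimization [11], we can find an optimal vertex of (1) in case (a), or of (6) in case (b), in polynomial time. By Theorem 3.3, this vertex is the completion time vector of a schedule, and machines can be assigned greedily in order of start times. The statement about weights follows by the flip. □

The case of equal weights is $P||\sum C_j$, the problem solved by SPT.

## 4. Extensions

We consider two further settings. In the first, machines have different speeds. In the second, there may be any number of jobs of each length up to $D$.

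### 4.1. Uniform machines

Suppose that machine $i$ has speed $s_i$, so that job $j$ takes time $p_j/s_i$ on it. We now require chain $\mathcal K_i$ to run on machine $i$, while the unit jobs in $\mathcal U$ may run anywhere. The cells of machine $i$ have length $1/s_i$.

Let $\lambda_{i\theta}(t)$ agree with $(\theta-t)^+$ at the integer multiples of $1/s_i$ and be linear in between. This function is the maximum of at most three affine functions. Hence, for each $\theta$, the condition
$$\sum_{j\in\mathcal U}(\theta-C_j)^++\sum_{i=1}^m\sum_{j\in\mathcal K_i}\sum_{h=0}^{p_j-1}\lambda_{i\theta}(C_j-h/s_i)\le\sum_\gamma(\theta-t_\gamma)^+\tag{7}$$
stands for a finite family of linear inequalities.

**Theorem 4.1.** *In this setting, the scheduling polyhedron is completely described by the inequalities $C_j\ge p_j/s_i$ for $j\in\mathcal K_i$, the inequalities $C_{j'}-C_j\ge p_{j'}/s_i$ for $j\to j'$ in $\mathcal K_i$, and (7) for the end times $\theta$ of the first $p(\mathcal N)$ cells.*

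**Proof.** For a piece that completes at time $t$ on machine $i$, the value $\lambda_{i\theta}(t)$ is the sum over all cells $\gamma$ of $(\theta-t_\gamma)^+$ times the fraction of $\gamma$ that the piece covers. In a schedule, each cell is covered at most once. Also $(\theta-t)^+\le\lambda_{i\theta}(t)$ by convexity. So (7) is valid, as are the other inequalities.

Conversely, if $C$ satisfies the system, then we can draw the chains, and the same identity turns (7) into (4). The proof of Lemma 3.2 does not use that cells on different machines have equal lengths, so it applies unchanged. □

With all chains empty, this is the polyhedron of [5, Theorem 4.1].

### 4.2. Bounded processing times

We return to independent jobs on identical machines, now with $p_j\in\{1,\dots,D\}$. An *extended formulation* of a polyhedron is a linear system whose solution set maps affinely onto it. Its *size* is the number of inequalities.

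Our upper bound combines two known devices: writing a dynamic program as a flow [17], and convexifying a symmetric set through its sorted vectors [15]. The second was already used in (5).

**Theorem 4.2.** *If all $p_j\in\{1,\dots,D\}$, then the scheduling polyhedron of $P||\sum w_jC_j$ has an extended formulation of size $O(D(n+1)^{2D})$.*

**Proof.** We may assume $m\le n$. A *list schedule* takes the jobs in some order and appends each to a least loaded machine. Given any schedule, list its jobs by their start times $S_j$. We claim that no job starts later in the resulting list schedule. Otherwise, let $j$ be the first that does. When $j$ is appended, all $m$ machines end with jobs that complete after $S_j$. In the original schedule these $m$ jobs start by $S_j$ and also complete after $S_j$, which leaves no machine for $j$.

The *state* of a partial list schedule consists of the number of jobs of each length placed so far, and the multiset of machine loads. Loads differ by at most $D$, and the job counts determine their sum. So the multiset is determined by the counts and by the numbers of machines that exceed the minimum load by $1,\dots,D$. There are therefore at most $(n+1)^{2D}$ states.

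Form an acyclic network on the states. An arc labeled $(q,h)$ appends the $h$th job of length $q$, and the arc determines that job's completion time. Let $x$ be a unit flow from the empty state to the states in which all jobs are placed. Let $c_{qh}$ be the sum, over the arcs labeled $(q,h)$, of flow times completion time. With $\mathcal N_q=\{j:p_j=q\}$, impose
$$\sum_{j\in\mathcal S}C_j\ge c_{q1}+\dots+c_{q|\mathcal S|}\qquad\text{for all }q\text{ and }\mathcal S\subseteq\mathcal N_q.\tag{8}$$

In a list schedule, jobs of equal length complete in list order, so (8) holds when $x$ is the corresponding path. By the claim, every schedule satisfies (8) for some $x$. Conversely, suppose that (8) holds and $w\ge0$. Apply Lemma 2.1 to each $\mathcal N_q$ and decompose $x$ into paths. This bounds $w^\top C$ from below by a convex combination of costs of schedules, and hence by $\mathrm{OPT}(w)$. So the formulation is exact.

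Finally, the sum of the $h$ smallest values $C_j$ with $j\in\mathcal N_q$ equals $\max_{\theta\in\mathbb R}\{h\theta-\sum_{j\in\mathcal N_q}(\theta-C_j)^+\}$. Introducing variables for $\theta$ and for the positive parts, for each pair $(q,h)$, expresses (8) with $O(n^2)$ inequalities. □

For $D=1$, the network is a single path and (8) is again the system of [5]. In general, a shortest path computation in the network solves the problem with $n^{O(D)}$ arithmetic operations.

#### 4.2.1. A matching lower bound

We show that the exponent in Theorem 4.2 is optimal up to a constant factor. We do so by embedding systems of integer equations in faces of the scheduling polyhedron.

As in Section 2, delaying a job by one time unit moves one unit of load from one slot to another. A job that can only be delayed by two time units ties two such moves together. We use parity to enforce this restriction.

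Let $D\ge3$, let $T$ be odd, and let $e_1,\dots,e_T$ be the unit vectors of $\mathbb Z^T$. A *single shift* is a vector $e_{s+q}-e_s$ with $q$ even and $2\le q\le D$. A *double shift* is a vector $e_{s+3}+e_{s+4}-e_s-e_{s+1}$ with $s$ odd. A *shift system* consists of shifts $g_1,\dots,g_r$ and integer bounds $\underline y\le\overline y$. Its solution set is
$$Y=\Big\{y\in\mathbb Z^r:\ \sum_uy_ug_u=0,\ \ \underline y\le y\le\overline y\Big\}.$$

**Lemma 4.3.** *Given a shift system with bounds in $[-B,B]$, where $B\ge1$, we can construct an instance of $P||\sum w_jC_j$ with $p_{\max}\le D$ and an integer $Z$ with the following properties. Every schedule costs at least $Z$, and an affine map takes the completion time vectors of cost $Z$ onto $Y$. The number of jobs is $O(rBDT)$ and at least $\max_u(\overline y_u-\underline y_u)$. The weights are positive integers. All numbers and the construction time are polynomial in $rBDT$.*

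**Proof.** Each job will have two *target* completion times $\alpha_j\le\beta_j$, which may coincide. The *load vector* of a set of placed jobs counts how many of them occupy each slot.

For each shift $g_u$, create $\overline y_u-\underline y_u$ *movable* jobs. For a single shift, they have length $q$ and targets $s+q-1$ and $s+q$. For a double shift, they have length 3 and targets $s+2$ and $s+4$. Moving one such job from its early target to its late target adds $g_u$ to the load vector. Let $d$ be the load vector of the movable jobs when all are early, and put
$$b=d-\sum_u\underline y_ug_u,\qquad A=\|b\|_1+1,\qquad m=2A=O(rBD).$$

Next we add *filler* jobs, each with $\alpha_j=\beta_j$. Put $x_0=A$ and $x_t=m-b_t-x_{t-1}$ for $t=1,\dots,T$. By induction, $|x_t-A|\le|b_1|+\dots+|b_t|$, so $x_t>0$. Create $x_0$ unit jobs with target 1 and $x_T$ unit jobs with target $T$. For $1\le t<T$, create $x_t$ jobs of length 2 with target $t+1$. At their targets, the fillers have load vector $m\mathbf 1-b$.

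If every job completes at a target, and $y_u-\underline y_u$ jobs of shift $u$ are late, then the total load vector is
$$m\mathbf 1+\sum_uy_ug_u.\tag{9}$$
The entries of each shift sum to zero. Hence the total processing time is $mT$, and $n\le mT$.

Now take the sum of the odd-indexed entries of (9) minus the sum of the even-indexed entries. Each shift contributes zero and $T$ is odd, so the result is $m$. On the other hand, a job of even length contributes zero, and a job of odd length contributes one because its targets are odd. So exactly $m$ jobs have odd length.

Call a schedule *full* if all machines are busy throughout $(0,T]$. Completion times in a full schedule are integers. Since $T$ is odd, each machine has at least one job of odd length, hence exactly one, and that job completes at an odd time. Therefore no job of a full schedule completes strictly between its two targets, and
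$$\sum_j3p_j(C_j-\alpha_j)(C_j-\beta_j)\ge0,\tag{10}$$
with equality if and only if every job completes at a target.

It remains to express fullness and (10) linearly. In a schedule without idle time, with machine loads $L_i$, telescoping gives
$$\sum_j\big(C_j^2-(C_j-p_j)^2\big)=\sum_iL_i^2,\qquad\sum_j\big(C_j^3-(C_j-p_j)^3\big)=\sum_iL_i^3 .$$
The first identity is the one behind the classical hardness proof [4]. Define the affine functions
$$\Delta(C)=\sum_j(2p_jC_j-p_j^2)-mT^2,$$
$$\Pi(C)=mT^3+\sum_j\big(3p_j(p_j-\alpha_j-\beta_j)C_j+3p_j\alpha_j\beta_j-p_j^3\big).$$
By the first identity, $\Delta=\sum_i(L_i-T)^2$ on schedules without idle time. By the second, $\Pi$ equals the left side of (10) on full schedules.

Choose a polynomially bounded integer $M>3T$ that exceeds $|\Pi|$ on $[0,mT]^n$. Define $w$ and $Z$ by $M\Delta(C)+\Pi(C)=w^\top C-Z$. Then
$$w_j=p_j(2M+3p_j-3\alpha_j-3\beta_j)>0.$$
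A schedule without idle time that is not full has $\Delta\ge1$, so it costs more than $Z$. A full schedule costs at least $Z$ by (10). Removing idle time before a job strictly lowers the cost. Hence every schedule costs at least $Z$, with equality precisely for the full schedules in which all jobs complete at targets.

A placement of all jobs at targets can be realized as a full schedule if and only if (9) equals $m\mathbf 1$, that is, if and only if $y\in Y$. The required map is $y_u=\underline y_u+\sum_j(C_j-\alpha_j)/(\beta_j-\alpha_j)$, where the sum is over the jobs of shift $u$. □

A shift system is a circulation problem on the odd slots and another on the even slots, in which certain pairs of arcs must carry equal flow. Sahni [21] and Itai [13] showed that such equal-flow constraints make network flow problems very expressive. We need an encoding of equations in which all arcs are short.

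A *program* is a sequence of homogeneous linear equations in bounded integer variables. Each equation is a sum of at most five terms $\pm z$, with repetition allowed. A variable is *live* from the first equation containing it through the last. The *width* of the program is the largest number of variables live at one equation.

**Lemma 4.4.** *Consider a program with $E$ equations, width at most $K$, and variable bounds in $[0,B]$. We can construct in polynomial time a shift system with $D=24K+26$, with $r,T=O(KE)$, and with bounds of absolute value $O(KEB)$, such that a coordinate projection maps $Y$ onto the solution set of the program. The retained coordinates have the same bounds as in the program.*

**Proof.** Replace each variable by separate copies with the same bounds, one for each equation at which it is live. Between consecutive equations, insert an equation $z'-z=0$ linking the two copies of each variable that is live at both. Number all terms of the new system in order as $o=1,\dots,R$, so that $R\le(2K+5)E$. A copy occurs only in its own equation and in the two adjacent groups of inserted equations. Any two of its occurrences are therefore at most $4K+4$ positions apart.

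Let $T=6R-1$ and $s_o=6o-5$. For term $o$, create a double shift at $s_o$ whose multiplier $y_o$ has the bounds of that term's variable. It contributes $+y_o$ to slots $s_o+3$ and $s_o+4$, and $-y_o$ to slots $s_o$ and $s_o+1$. Partition these $4R$ slots into classes as follows.

- For a copy with occurrences $o_1<\dots<o_h$, form the classes $\{s_{o_i}+3,\ s_{o_{i+1}}+1\}$ for $i=1,\dots,h$, where $o_{h+1}=o_1$. The contributions sum to zero in each of these classes if and only if $y_{o_1}=\dots=y_{o_h}$.
- For an equation, form one class from the slots $s_o+4$ of its positive terms and the slots $s_o$ of its negative terms. Form a second class with the roles reversed. In either class, the contributions sum to zero if and only if the values $y_o$ satisfy the equation.

The slots of a class have equal parity, and consecutive ones are at most $6(4K+4)+2=D$ apart. Join consecutive slots of each class by single shifts with bounds $\pm RB$. These shifts do not change the total of the class. If that total is zero, they can cancel every contribution in the class, using partial sums of the contributions as multipliers. So $(y_o)$ extends to a point of $Y$ if and only if it represents a solution of the program. We retain one coordinate $y_o$ for each original variable. □

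Our programs use $\kappa$ *registers* $z_1,\dots,z_\kappa\in\{0,\dots,2^\ell-1\}$. To *read* bit $h\in\{0,\dots,\ell-1\}$ of a register $z$, append the equations
$$v_i-v_{i+1}-v_{i+1}-\epsilon_i=0\qquad(i=0,\dots,h).$$
Here $v_0$ is $z$, while $v_1,\dots,v_{h+1}\in[0,2^\ell-1]$ and $\epsilon_0,\dots,\epsilon_h\in[0,1]$ are new integer variables. For each value of $z$ there is exactly one solution, and in it $\epsilon_h$ is the desired bit. At most three of the new variables are live at a time.

**Theorem 4.5.** *For every fixed $D$, there are instances with arbitrarily large $n$ and all $p_j\in\{1,\dots,D\}$, on a number of machines depending on the instance, for which every extended formulation of the scheduling polyhedron has size at least $n^{D/48-4}$.*

**Proof.** The claim is trivial for $D\le192$. Otherwise, let $\kappa=\lfloor(D-122)/24\rfloor$, so that the registers hold $N=\kappa\ell$ bits. For every ordered pair of these bits, equal pairs included, read the two bits into $\epsilon$ and $\epsilon'$ and append
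$$\epsilon+\epsilon'-\pi-\pi-\pi'=0,$$
with new variables $\pi,\pi'\in\{0,1\}$. This equation has a unique solution, and in it $\pi=\epsilon\epsilon'$. So the convex hull of the program's solutions projects onto the correlation polytope $\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^N\}$.

The program has width at most $\kappa+4$ and has $O(\ell^3)$ equations, since $\kappa$ is fixed. Lemmas 4.3 and 4.4 give an instance with $p_{\max}\le24\kappa+122\le D$ and $2^\ell-1\le n=O(\ell^92^\ell)$. The face $w^\top C=Z$ of its scheduling polyhedron maps affinely onto the correlation polytope.

Passing to a face or to an affine image adds no inequalities to an extended formulation. Kaibel and Weltge [14] proved that every extended formulation of the correlation polytope has size at least $1.5^N$. For large $\ell$ we have $2.25^\ell\ge n$, and hence
$$1.5^{\kappa\ell}\ge n^{\kappa/2}\ge n^{D/48-4}.\qquad\square$$

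**Theorem 4.6.** *With $m$ part of the input, the decision version of $P||\sum w_jC_j$ is W[1]-hard when parameterized by $p_{\max}$, even if all numbers are integers written in unary. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $F(p_{\max})\,|I|^{o(p_{\max})}$ for any computable $F$, where $|I|$ is the input length. Both statements also hold with $w_{\max}$ in place of $p_{\max}$.*

**Proof.** Deciding whether a graph $G$ has a clique of size $\kappa$ is W[1]-hard in $\kappa$, and under ETH it has no algorithm with running time $F(\kappa)|G|^{o(\kappa)}$ [6]. We may assume $2\le\kappa\le|V(G)|$. Add isolated vertices, at most doubling their number, so that $V(G)=\{0,\dots,2^\ell-1\}$. The registers will name the vertices of the clique.

For each $i<i'$ and each ordered pair $(v,v')$ of equal or nonadjacent vertices, we forbid $(z_i,z_{i'})=(v,v')$ as follows. Start with a new counter variable, fixed by its bounds to the number of ones among the $2\ell$ bits of $(v,v')$. Read the $2\ell$ bits of $(z_i,z_{i'})$ in turn. After reading a bit $\epsilon$, pass from the current counter $\eta$ to a new counter $\eta'\in[0,2\ell]$. Use the equation $\eta'-\eta-\epsilon=0$ if the corresponding bit of $(v,v')$ is 0, and $\eta'-\eta+\epsilon=0$ if it is 1.

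At each step, the counter equals the number of mismatches found so far plus the number of ones of $(v,v')$ not yet examined, so it stays in range. The last counter is the total number of mismatches, and we give it lower bound 1.

The program is solvable if and only if $G$ has a clique of size $\kappa$. It has width at most $\kappa+4$, and its length and bounds are polynomial in $|G|$. Lemmas 4.3 and 4.4 turn it, in polynomial time, into an instance with polynomially bounded numbers and $p_{\max}\le24\kappa+122$. This instance has a schedule of cost at most $Z$ if and only if the clique exists. Both statements for $p_{\max}$ follow, and the flip gives those for $w_{\max}$. □
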